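# A SHORT PROOF OF STRONG CONVERGENCE FOR A CONVEX FEASIBILITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Y. Li proved that, in a real Hilbert space, an anchored parallel projection algorithm converges strongly to a common solution of finitely many inverse-strongly monotone variational inequalities and a nonexpansive fixed point problem, provided that such a solution exists and the parameters satisfy suitable control conditions. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on a single lower bound for the variance of the three points averaged in each iteration, and needs no preliminary proof of boundedness or asymptotic regularity.

Key Words: convex feasibility problem; Halpern iteration; nonexpansive mapping; variational inequality.

Mathematics Subject Classification: 47H09, 47J20, 47J25

## 1 Introduction and Preliminaries

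A convex feasibility problem asks for a point common to finitely many closed convex sets. Here the sets are solution sets of variational inequalities, together with one fixed point set.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ on $C$, and $F(S)$ is its set of fixed points. For $\mu>0$, a mapping $A:C\to H$ is *$\mu$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad \forall x,y\in C.$$

We write $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$.

Only two textbook facts are used without proof. First, every sequence in a bounded closed convex subset of $H$ has a subsequence converging weakly to a point of that subset. Second, each $w\in H$ has a unique nearest point $P_Cw$ in $C$, and for $z\in C$,

$$z=P_Cw\iff\langle w-z,y-z\rangle\le0,\quad\forall y\in C.\tag{1.1}$$

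Iiduka and Takahashi [9] applied Halpern's anchored iteration [8] to one variational inequality and one nonexpansive mapping. For finitely many inequalities, Li [11, Theorem 2.1] obtained the following result.

**Theorem L.** *For $1\le i\le r$, let $A_i:C\to H$ be $\mu_i$-inverse-strongly monotone, $\lambda_i\in(0,2\mu_i)$ and $\eta_i>0$. Let $S:C\to C$ be nonexpansive, and suppose that $\mathcal F:=F(S)\cap\bigcap_{i=1}^rVI(C,A_i)\neq\emptyset$. Given $u,x_1\in C$, define*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS\sum_{i=1}^r\eta_iP_C(x_n-\lambda_iA_ix_n),\quad n\ge1,\tag{1.2}$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy*

(i) $\alpha_n+\beta_n+\gamma_n=\sum_{i=1}^r\eta_i=1$;

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Then $x_n\to P_{\mathcal F}u$ in norm.*

Positivity of the $\eta_i$ is implicit in [11], where it enters through Bruck's lemma [3]. It is needed because a zero weight removes a constraint from the algorithm.

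Li first shows that $\{x_n\}$ is bounded and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [15]. Further estimates give asymptotic regularity, that is, convergence of the fixed point residuals to zero. The proof ends with the inequality $\limsup_n\langle u-p,x_n-p\rangle\le0$ for $p=P_{\mathcal F}u$ and Xu's lemma [17].

One can also view (1.2) as the iteration

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n\tag{1.3}$$

for a single nonexpansive mapping $T$. Its convergence was proved by Chidume and Chidume [4] and by Suzuki [16] when $\beta_n/(1-\alpha_n)$ is constant, and by Kanzow and Shehu [10, Theorem 4.1] when $\liminf_n\beta_n\gamma_n>0$. The latter proof follows Maingé [12], whose method separates the case where $\|x_n-p\|$ is eventually monotone from the case where it is not; see also [5]. Such a case analysis can be packaged as a lemma on real sequences, as in [14] and [1, Lemma 3.1]. A recent quantitative treatment [7] uses asymptotic regularity and Browder's approximating curve.

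The proof below uses none of these lemmas on sequences and has no case analysis. Let $V_n$ be the variance of the points $u,x_n,Tx_n$ about their weighted mean $x_{n+1}$. We show that

$$\liminf_{n\to\infty}V_n/\alpha_n\ge\|u-p\|^2,$$

since otherwise some fixed point would be closer to $u$ than $p$ is. The variance identity converts this bound directly into convergence.

Two ideas have precedents, which I cite from memory. Error terms written with squared distances to the anchor occur in Saejung's work on CAT(0) spaces [13]. Placing the residual divided by $\alpha_n$ inside the error term, and passing to a subsequence for that whole term, is a device of Yao, Postolache and Liou [18]. It is the closest earlier argument known to me. It avoids Maingé's cases, but still requires a bound on the iterates and the variational inequality for $p$. The contribution here is to use the exact variance about $x_{n+1}$ as the error term, which removes both requirements.

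We need two known lemmas, and prove both. The first is the averagedness of the projected step (see [6]). The second is Browder's demiclosedness principle [2].

**Lemma 1.1.** *Let $A:C\to H$ be $\mu$-inverse-strongly monotone, $\lambda\in(0,2\mu)$ and $G=P_C(I-\lambda A)$. Then $F(G)=VI(C,A)$, and for $x,y\in C$,*

$$\|Gx-Gy\|^2\le\|x-y\|^2-\Big(1-\frac{\lambda}{2\mu}\Big)\|(x-Gx)-(y-Gy)\|^2.$$

**Proof.** The first claim is (1.1) with $w=z-\lambda Az$. Put $h=x-y$, $g=Gx-Gy$ and $v=Ax-Ay$. Adding the inequalities (1.1) for $Gx$ and $Gy$, each tested at the other point, gives $\langle g-h+\lambda v,g\rangle\le0$. Hence

$$\langle g-h,g\rangle\le\lambda\langle v,h-g\rangle-\lambda\langle v,h\rangle\le\lambda\|v\|\|h-g\|-\lambda\mu\|v\|^2\le\frac{\lambda}{4\mu}\|h-g\|^2.$$

The left side equals $\frac12(\|g\|^2-\|h\|^2+\|h-g\|^2)$, which gives the second claim. ∎

**Lemma 1.2.** *Let $T:C\to C$ be nonexpansive. If $w_k\in C$, $w_k\rightharpoonup z\in C$ and $w_k-Tw_k\to0$, then $Tz=z$.*

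**Proof.** We have

$$0\le\|w_k-z\|^2-\|Tw_k-Tz\|^2=\langle w_k-Tw_k+Tz-z,\;w_k+Tw_k-z-Tz\rangle.$$

The first entry converges strongly to $Tz-z$ and the second weakly to $z-Tz$. In the limit, $0\le-\|z-Tz\|^2$. ∎

## 2 Main results

Conditions (ii) and (iii) imply $\liminf_n\beta_n>0$ and $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$, and therefore

$$\alpha_n/\beta_n\to0,\qquad\alpha_n/\gamma_n\to0.\tag{2.1}$$

This is all that we need from (iii), so the following statement contains Theorem L.

**Theorem 2.1.** *Assume the hypotheses of Theorem L, with (iii) replaced by (2.1). Then the sequence (1.2) converges strongly to $P_{\mathcal F}u$.*

**Proof.** Put $G_i=P_C(I-\lambda_iA_i)$ and $T=S\circ\sum_i\eta_iG_i:C\to C$, so that (1.2) becomes (1.3). There are three steps.

**Step 1.** *$T$ is nonexpansive and $F(T)=\mathcal F$.*

Let $c_i=\eta_i(1-\lambda_i/(2\mu_i))>0$. Nonexpansiveness of $S$, convexity of $\|\cdot\|^2$ and Lemma 1.1 give

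$$\|Tx-Ty\|^2\le\sum_i\eta_i\|G_ix-G_iy\|^2\le\|x-y\|^2-\sum_ic_i\|(x-G_ix)-(y-G_iy)\|^2.$$

Thus $T$ is nonexpansive. Points of $\mathcal F$ are fixed by $S$ and by every $G_i$, hence by $T$. Conversely, if $Tx=x$, the display with any $y\in\mathcal F$ forces $G_ix=x$ for all $i$. Then $Sx=Tx=x$, so $x\in\mathcal F$.

The set $F(T)=\{z\in C:\|Ty-z\|^2\le\|y-z\|^2\text{ for all }y\in C\}$ is closed and convex, since each inequality is affine in $z$. We may therefore put $p=P_{\mathcal F}u$ and $d=\|u-p\|$.

**Step 2.** *Let*

$$V_n=\alpha_n\|u-x_{n+1}\|^2+\beta_n\|x_n-x_{n+1}\|^2+\gamma_n\|Tx_n-x_{n+1}\|^2.$$

*For each $\varepsilon>0$, we have $V_n\ge\alpha_n(d^2-\varepsilon)$ for all large $n$.*

Suppose that this fails for infinitely many $n$. Along these indices, the three nonnegative terms of $V_n$ give

$$\|u-x_{n+1}\|^2\le d^2-\varepsilon,\qquad\|x_n-x_{n+1}\|^2\le\frac{\alpha_n}{\beta_n}d^2\to0,\qquad\|Tx_n-x_{n+1}\|^2\le\frac{\alpha_n}{\gamma_n}d^2\to0.$$

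By the first inequality, a subsequence of these $x_{n+1}$ converges weakly to some $z\in C$ with $\|u-z\|^2\le d^2-\varepsilon$. By the other two, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ along the same subsequence. Lemma 1.2 gives $z\in F(T)=\mathcal F$. This is impossible, because $d$ is the distance from $u$ to $\mathcal F$.

**Step 3.** *$s_n:=\|x_n-p\|^2$ tends to $0$.*

Expand $\|w-p\|^2=\|(w-x_{n+1})+(x_{n+1}-p)\|^2$ for $w=u,x_n,Tx_n$, and add with weights $\alpha_n,\beta_n,\gamma_n$. The cross terms cancel by (1.3), leaving the variance identity

$$s_{n+1}+V_n=\alpha_nd^2+\beta_ns_n+\gamma_n\|Tx_n-p\|^2.$$

Since $\|Tx_n-p\|^2\le s_n$, the right side is at most $\alpha_nd^2+(1-\alpha_n)s_n$. Fix $\varepsilon>0$. By Step 2, there is $N$ such that

$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon),\quad\forall n\ge N.$$

Hence $s_{n+1}-\varepsilon\le s_N\prod_{k=N}^n(1-\alpha_k)$, and the product tends to $0$ because $\sum_k\alpha_k=\infty$. So $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. ∎

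The choices $S=I$ and $r=2$ give Corollaries 2.2 and 2.3 of [11], respectively. The choice $r=1$, $A_1=0$ gives the following statement, which includes the Hilbert space case of the theorem of Chidume–Chidume and Suzuki.

**Corollary 2.2.** *Let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$, and let $u,x_1\in C$. Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$, $\sum_n\alpha_n=\infty$ and (2.1). Then the sequence defined by $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSx_n$ converges strongly to $P_{F(S)}u$.*

Condition (2.1) allows $\beta_n\to0$, as with $\alpha_n=(n+3)^{-1}$ and $\beta_n=(n+3)^{-1/2}$. This relaxation is a by-product of the proof, and no priority is claimed for it.
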